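# QUILT: A Convex Approach to Sparse Additive Regression with Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive models are a basic tool for nonlinear prediction with many covariates. Fast rates for polynomial-time estimators rest on a functional compatibility condition, which has been verified in high dimensions only for special designs, chiefly nearly independent covariates and Gaussian copulas. We remove this condition for every log-concave design with a well-conditioned covariance matrix. We propose QUILT, a convex estimator that does not need to know the design. For a bounded regression function with $s$ components of smoothness $\alpha$, its squared error is $O(sn^{-2\alpha/(2\alpha+1)})$ once the sample size $n$ exceeds a polynomial in $s$ and $\log d$. A matching lower bound holds for each such design. The main tool is a geometric theorem: a log-concave measure can be translated along a coordinate axis, with small relative error in every coordinate, at a cost that is only polylogarithmic in the dimension.

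## 1. Introduction

Many prediction problems involve a large number $d$ of covariates, of which only $s$ affect the response. A sparse additive model lets each relevant covariate act through an unknown smooth function. When the covariates are independent, a convex program attains the minimax squared error $sn^{-2\alpha/(2\alpha+1)}+s\log(d)/n$ (Raskutti et al. 2012).

With dependent covariates, guarantees of this order assume a *compatibility condition*: functions of different covariates must not nearly cancel. For linear models, the population version of this condition follows from a lower bound on the covariance matrix. For additive models it concerns all nonlinear transformations of the covariates. Without it, the known guarantees for polynomial-time estimators with $d\gg n$ decay no faster than $n^{-1/2}$.

Log-concave distributions are the standard family beyond Gaussian and product designs in learning theory. They include the uniform distribution on every convex body. We ask whether log-concavity and a well-conditioned covariance matrix suffice to attain the minimax rate in polynomial time.

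There are two difficulties. First, uncorrelated log-concave covariates can satisfy almost exact nonlinear relations. On the isotropic Euclidean ball in $\mathbb R^s$, the variance of $\sum_jX_j^2$ is bounded, while the sum of the individual variances has order $s$. The usual analysis therefore loses at least a factor $s$. Second, a component could be cancelled by a great many small ones. Excluding this requires an inequality for all $d$ covariates at once, with no polynomial dependence on $d$.

### 1.1. Main Contributions

#### 1.1.1. Estimator Design.

QUILT partitions each axis at empirical quantiles and fits piecewise polynomials. Its penalty splits each component into a step function, measured by a weighted $\ell_1$ norm, and a remainder, measured by an $L_2$ norm. The estimator solves one convex program and does not use $s$.

#### 1.1.2. Theoretical Guarantees.

We prove that this penalty satisfies a compatibility inequality under every well-conditioned log-concave design (Theorem 2). The resulting risk bound (Theorem 3) is

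$$
C B^2 s\,n^{-\frac{2\alpha}{2\alpha+1}}+\frac{(s\log (dn))^{C}}{n},
$$

where $B$ bounds the sum of the sup norms of the components. For bounded $B$, the first term is optimal for each design separately (Theorem 4). To our knowledge, no polynomial-time estimator was known to improve on $n^{-1/2}$ throughout this class of designs when $d\gg n$.

The key step is Theorem 1. It couples two copies of the covariate vector so that one coordinate moves by $t$ and every other coordinate moves by at most $\epsilon t$. The coupling fails with probability $O(t\epsilon^{-2}\log^2d)$. Comparing an additive function at the two copies isolates one component.

### 1.2. Related Literature

Meier et al. (2009), Koltchinskii and Yuan (2010), and Tan and Zhang (2019) obtain fast rates for penalized additive regression under compatibility or closely related conditions. The last paper and Haris et al. (2019) also give slow rates without such conditions. Bayesian aggregation over supports avoids them (Suzuki 2012), but has no polynomial running-time guarantee. For linear models with arbitrary designs, Zhang et al. (2014) give evidence that the gap between fast and slow rates is computational.

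The closest work is Guo and Zhang (2022), who verify compatibility for coordinatewise transformations of pairwise Gaussian vectors. Their class and ours are not nested. Ferrere et al. (2026) study additive regression under dependent designs whose joint density is bounded above and below by constants, which log-concavity does not provide.

Several ingredients come from elsewhere. A penalty that combines an $\ell_1$ part and an $\ell_2$ part appears in the lava estimator (Chernozhukov et al. 2017). Theorem 2 is a robust null space property in the sense of compressed sensing (Foucart and Rauhut 2013). Theorem 1 builds on displacement interpolation (McCann 1997) and on Klartag's (2023) bound for the Kannan–Lovász–Simonovits constant.

Throughout, $d,n\ge2$ and $\Lambda=\log_2(dn)$. Constants $c,C>0$ depend only on the parameters $\alpha$ and $\kappa$ below. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for two-sided bounds, and $a\lessapprox b$ for $a\le C\Lambda^Cb$. The norm $\|\cdot\|$ is the $L_2$ norm under the design. For an interval $A$, $\operatorname{av}_A$ is the Lebesgue average and $\operatorname{TV}_A$ is the total variation on $A$.

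Section 2 states the problem, Section 3 gives the geometric results, and Section 4 defines the estimator. Section 5 analyzes its risk and Section 6 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

We observe $2n$ independent copies of $(X,Y)$, where $Y=f^*(X)+\xi$. The goal is an estimator $\hat f$ with small risk $\mathbb E\|\hat f-f^*\|^2$.

**Assumption 1 (Log-Concave Design).** The law $\mu$ of $X$ has a log-concave density $p$ on $\mathbb R^d$, and $\kappa^{-1}I\preceq\operatorname{Cov}(X)\preceq\kappa I$.

**Assumption 2 (Sub-Gaussian Noise).** The noise is independent of $X$, and $\mathbb Ee^{u\xi}\le e^{u^2/2}$ for all $u$.

**Assumption 3 (Sparse Additive Function).** We have $f^*(x)=\sum_{j\in S}f_j^*(x_j)$ with $|S|\le s\le d$. With $q=\lceil\alpha\rceil-1$, the derivatives of $f_j^*$ of orders $0,\dots,q$ are bounded by one, and the last is $(\alpha-q)$-Hölder with constant one. Moreover, $\sum_j\|f_j^*\|_\infty\le B$ for a given $B\in[1,s]$.

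The last requirement always holds with $B=s$. Bounded $B$ corresponds to the global boundedness condition of Koltchinskii and Yuan (2010). Our estimator commutes with translations, so the analysis takes $\mathbb EX=0$. We write $p_j$ for the density of $X_j$ and $p_{ji}$ for that of $(X_j,X_i)$.

## 3. Geometry of Log-Concave Designs

Assumption 1 is in force throughout this section.

### 3.1. Quantile Partitions

**Definition 1 (Quantile Partition).** A quantile partition of coordinate $j$ is given by increasing knots $(z_m)_{m\in\mathbb Z}$ such that, for every $m\ge0$,

$$
\mathbb P(X_j\ge z_m),\ \mathbb P(X_j\le z_{-m})\in[0.9,1.1]\cdot2^{-m-1}.
$$

For $m\ge1$, the *cells* $[z_{m-1},z_m)$ and $[z_{-m},z_{-m+1})$ have *level* $m$.

A cell $A$ has level $m_A$, length $r_A$, and nominal mass $P_A=2^{-m_A-1}$. Bisecting it $k$ times gives its *dyadic intervals* of depth $k$. For such an interval $I$, set

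$$
P_I=2^{-k}P_A,\qquad w(I)=P_I^{1/2}|I|^{-1/4}\max(1,m_A/\Lambda)^2 .
$$

Thus $w(I)=2^{-k/4}w(A)$. The last factor equals one on every cell that the estimator uses.

**Lemma 1.** *Let $A$ be a cell of coordinate $j$.*

1. *We have $P_A\lesssim r_A\lesssim1$, and $|x|\lesssim m_A$ on $A$. Within any fixed number of cells from $A$, cell lengths are comparable, $p_j\asymp P_A/r_A$, and $\log p_j$ is $O(1/r_A)$-Lipschitz.*
2. *If $A'$ lies beyond $A$ on the same side, then $r_{A'}\lesssim r_A$. If $m_A\le\Lambda$, the sum of $w(A')$ over these cells is $O(w(A))$.*
3. *For $i\ne j$, the function $\bar p_A(y)=\sup_{x\in A}p_{ji}(x,y)$ satisfies $\bar p_A\lesssim m_A^2P_A/r_A^2$ and $\int\bar p_A\lesssim m_AP_A/r_A$.*

### 3.2. Approximate Translation Invariance

An exact translation by a small amount can move almost all the mass of a high-dimensional convex body outside it. Allowing a small error in each coordinate removes this obstruction.

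**Theorem 1.** *Fix a coordinate $j$ and $\epsilon\in(0,1)$.*

1. *For every $t>0$ there is a coupling of $X,X'\sim\mu$ with*
$$
\mathbb P\big(\|X'-X-te_j\|_\infty>\epsilon t\big)\lesssim t\epsilon^{-2}\log^2d .
$$
2. *Let $A$ be a cell of coordinate $j$ with $m_A\le\Lambda$, and let $0<t\le c\epsilon^2r_A/\Lambda^2$. Let $J$ be an interval of length $\epsilon t$ that meets $A$. There is a measure $\gamma_J$ on pairs $(x,x')$, of mass at least $\frac12\mathbb P(X_j\in J)$, whose two marginals are at most $\mu$. It is carried by the set*
$$
\{x_j\in J,\ \|x'-x-te_j\|_\infty\le\epsilon t\}.
$$

Part 2 is the form that we use. It remains informative in the tails, where the failure probability in part 1 can exceed the mass of a cell.

### 3.3. Smoothing by Conditional Expectation

Theorem 1 controls slowly varying components. For rapidly varying ones, we use the fact that conditioning on another coordinate produces a function of bounded variation. Write $K_{ji}u(x)=\mathbb E[u(X_i)\mid X_j=x]$.

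**Lemma 2.** *Let $i\ne j$, and let $A$ be a cell of coordinate $j$ with $m_A\le\Lambda$.*

1. *For every dyadic interval $I$ of coordinate $i$, $\operatorname{TV}_A(K_{ji}1_I)\lessapprox w(I)/w(A)$.*
2. *If $g$ is supported on cells of coordinate $i$ of level at most $\Lambda$, then $\operatorname{TV}_A(K_{ji}g)\lessapprox P_A^{-1/2}\|g\|$.*
3. *If $u$ is supported on disjoint intervals of length at most $\ell$ and has Lebesgue integral zero on each, then $|\mathbb Eu(X_j)v(X_i)|\lesssim\ell\|u\|_\infty\|v\|_\infty$ for every bounded $v$.*

## 4. Quantile-Interval Lasso with Two Norms

For a sufficiently large constant $C_0$, set

$$
M=\lceil n^{1/(2\alpha+1)}\rceil,\qquad T=M^{3/8},\qquad\rho=\frac{M^{7/8}}n,\qquad\lambda=\frac{C_0BM^{1/8}}{\sqrt n}.
$$

**Algorithm 1 (QUILT).**

1. **Partition.** For each coordinate, use the first $n$ observations to compute the empirical quantiles $z_{-m}$ and $z_m$ of orders $2^{-m-1}$ and $1-2^{-m-1}$. On each side, stop at the first cell with $r_A\le1/M$ or $P_A\le\rho$. Call it an *end cell*. The two end cells and the cells between them form the *core*.

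2. **Function spaces.** Divide each other core cell into $\lceil M/m_A^2\rceil$ equal pieces. Each end cell is a single piece. Let $\mathcal V_j$ consist of the functions that are polynomials of degree at most $q$ on each piece. Beyond an end cell $A$, such a function follows the same polynomial for a distance $\Lambda^2r_A$ and then keeps its last value.

3. **Penalty.** Let $\|g\|_{\rm core}^2=\sum_{A\subseteq{\rm core}}P_A\operatorname{av}_Ag^2$, and define the seminorm
$$
\|f\|_*=\min\Big\{\sum_I|a_I|w(I)+T\|g\|_{\rm core}:\ f=a_0+\sum_Ia_I1_I+g\text{ on the core}\Big\}.
$$
Here $a_0\in\mathbb R$, and $I$ ranges over the dyadic intervals of core cells with depth at most $\bar k=\lceil\log_2M\rceil$.

4. **Fit.** Let $\mathbb P_n$ denote the average over the last $n$ observations. Return $\hat f=\sum_j\hat f_j$, where $(\hat f_j)$ minimizes
$$
\mathbb P_n\Big(Y-\sum_jf_j(X_j)\Big)^2+\lambda\sum_j\|f_j\|_*
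\quad\text{subject to}\quad f_j\in\mathcal V_j,\quad\sum_j\|f_j\|_\infty\le2B .
$$

If two knots coincide, return zero. Sup-norm bounds on univariate polynomials are semidefinite constraints. Step 4 is therefore a convex conic program of size polynomial in $d$ and $n$.

## 5. Risk Analysis

We first work under the condition

$$
M\ge(s\Lambda)^{C_1},\tag{1}
$$

where $C_1$ is a sufficiently large constant. Under (1), each factor $C(s\Lambda)^C$ below is dominated by any of the fixed positive powers of $M$ that occur.

Since $n\rho=M^{7/8}$, Chernoff's bound shows that, with probability at least $1-n^{-2}$, all computed knots satisfy Definition 1. Sections 5.1 and 5.2 assume (1) and Assumptions 1–3, and condition on this event. For the analysis, we continue each partition with exact quantiles. By Lemma 1, every core cell satisfies

$$
m_A\le\Lambda,\qquad r_A\gtrsim1/M,\qquad P_A\gtrsim\rho,\tag{2}
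$$

and $\|g\|_{\rm core}\asymp\|g1_{\rm core}\|$.

### 5.1. Compatibility

The penalty is defined on the core. Smoothness lets it control the function elsewhere.

**Lemma 3 (Extension).** *Every $f\in\mathcal V_j$ can be written almost everywhere as $a_0+\sum_Ia_I1_I+g$, where $g$ is supported on the core, $I$ ranges over the dyadic intervals of all cells, and*

$$
\sum_I|a_I|w(I)+T\|g\|\lessapprox\|f\|_* .
$$

*The constant $a_0$ can be taken from a minimizer in the definition of $\|f\|_*$. In particular, $\|f-a_0\|\lessapprox\|f\|_*$.*

**Theorem 2.** *For all $f_1\in\mathcal V_1,\dots,f_d\in\mathcal V_d$ and every set $S$ of at most $s$ coordinates,*

$$
\sum_{j\in S}\|f_j\|_*\le\frac14\sum_{j=1}^d\|f_j\|_*+CT\sqrt s\,\Big\|\sum_{j=1}^df_j\Big\| .
$$

The coefficient $T\sqrt s$ is the one that independent covariates would give. The ball example does not contradict it, because a slowly varying function such as $x_j^2$ has seminorm much smaller than $T$.

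### 5.2. Approximation and Noise

**Proposition 1 (Approximation).** *There are $f_j^\circ\in\mathcal V_j$, equal to zero for $j\notin S$, with $\sum_j\|f_j^\circ\|_\infty\le2B$ and $\|f^*-\sum_jf_j^\circ\|^2\lesssim sM^{-2\alpha}$.*

**Proposition 2 (Noise).** *Let $\zeta$ denote either the noise or independent random signs. With probability at least $1-n^{-2}$, every $F=\sum_jf_j$ with $f_j\in\mathcal V_j$ satisfies*

$$
|\mathbb P_n\zeta F|\lesssim\frac{M^{1/8}}{\sqrt n}\sum_j\|f_j\|_*+\sqrt{\frac\Lambda n}\,\|F\| .
$$

### 5.3. Risk Upper Bound

**Theorem 3.** *Under Assumptions 1–3, for all $n$, $d$ and $s$, QUILT satisfies*

$$
\mathbb E\|\hat f-f^*\|^2\le CB^2s\,n^{-\frac{2\alpha}{2\alpha+1}}+\frac{(s\Lambda)^C}n .
$$

*Under (1), the second term can be omitted.*

The leading term does not involve $d$ and has no logarithmic factor. Condition (1) allows both $s$ and $\log d$ to grow as a power of $n$.

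### 5.4. Risk Lower Bound

**Theorem 4.** *Fix any design satisfying Assumption 1. Let the noise be standard Gaussian, and suppose (1) holds. For every estimator $\tilde f$, even one that knows $\mu$ and $S$, some $f^*$ satisfying Assumption 3 with $B=1$ has*

$$
\mathbb E\|\tilde f-f^*\|^2\ge cs\,n^{-\frac{2\alpha}{2\alpha+1}} .
$$

Thus, for bounded $B$ and under (1), all well-conditioned log-concave designs have the same minimax rate, and one convex program attains it.

## 6. Conclusion

Under a log-concave design, a condition on the ordinary covariance matrix suffices for computationally efficient and statistically optimal sparse additive regression. The proof combines approximate translation invariance with the smoothing effect of conditional expectation.

The result has limitations. The exponent $C_1$ produced by the proof is very large, so the theorem does not describe practical sample sizes. We do not obtain the optimal selection term $s\log(d)/n$ when (1) fails. The leading term is shown to be optimal only for bounded $B$, and in general it is within a factor $s^2$ of optimal. Finally, our argument needs an upper bound on the covariance matrix, and it does not cover the usual penalty based on componentwise $L_2$ norms.

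# Supplemental Material

## EC.1. Overview of Cited Results

**(F1) Low-dimensional densities** (Bobkov 1996, Lovász and Vempala 2007). Marginals of a log-concave density are log-concave. A centered log-concave density on $\mathbb R$ or $\mathbb R^2$, with covariance between $\kappa^{-1}I$ and $\kappa I$, is at most $Ce^{-c|z|}$ everywhere and at least $c$ on $\{|z|\le c\}$. On $\mathbb R$, its composition with the quantile function is concave.

**(F2) Transport cost.** Under Assumption 1, $\operatorname{Var}u(X)\le C\log d\cdot\mathbb E|\nabla u(X)|^2$ for smooth $u$ (Klartag 2023). Also, $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ (Peyre 2018). Hence every probability measure $\nu=(1+Z)\mu$ satisfies $W_2^2(\mu,\nu)\lesssim\log d\cdot\mathbb EZ^2$.

**(F3) Optimal maps** (Brenier 1991, McCann 1997, Ambrosio et al. 2008). Between densities with finite second moments, the $W_2$-optimal coupling is given by the gradient of a convex function. The image of a density $\varrho$ under such a gradient $G$ has a density $\varrho'$ if and only if $\det DG>0$ holds $\varrho$-almost everywhere. In that case $\varrho=\varrho'(G)\det DG$ holds $\varrho$-almost everywhere.

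We use the following consequence. Suppose convex gradients $G_0,G_1$ send $\varrho$ to densities $\varrho_0\le p$ and $\varrho_1\le Lp$. For $h\in(0,1)$, the map $G_h=(1-h)G_0+hG_1$ sends $\varrho$ to a density

$$
\varrho_h\le L^hp.\tag{3}
$$

Indeed, concavity of $\log\det$ gives $\varrho_h(G_h)\le\varrho_0(G_0)^{1-h}\varrho_1(G_1)^h$. Log-concavity of $p$ bounds this by $L^hp(G_h)$.

**(F4) Quadratic forms** (Hsu et al. 2012). Let $\zeta_l$ be independent variables satisfying the bound in Assumption 2. For fixed vectors $\Phi_l$, put $\Gamma=\sum_l\Phi_l\Phi_l^\top$. With probability at least $1-e^{-u}$, we have $|\sum_l\zeta_l\Phi_l|^2\lesssim\operatorname{tr}\Gamma+u\|\Gamma\|_{\rm op}$.

**(F5) Contraction with an offset** (Meir and Zhang 2003). Let $\phi$ be $L$-Lipschitz, let $\zeta$ denote independent random signs, and let $\Omega$ be a deterministic functional. Then

$$
\mathbb E\sup_F\{\mathbb P_n\zeta\phi(F)-\Omega(F)\}\le\mathbb E\sup_F\{L\,\mathbb P_n\zeta F-\Omega(F)\}.
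$$

## EC.2. Technical Proofs

### EC.2.1. Proof of Lemma 1

Let $\Psi(u)$ be the value of $p_j$ at the quantile of order $u$. By (F1), $\Psi$ is concave, $\Psi\lesssim1$, and $\Psi(1/2)\asymp1$. For $0<u\le u'\le3/4$, concavity gives

$$
(u/u')\Psi(u')\le\Psi(u)\le4\Psi(u'),
$$

and the symmetric statement holds near $1$. The length of a cell is the integral of $1/\Psi$ over its quantile range.

These facts give the comparisons of lengths and densities in part 1. Summing lengths gives $|x|\lesssim m_A$. The Lipschitz bound holds because $\log p_j$ is concave and has bounded oscillation on a larger neighborhood.

The same facts give $r_{A'}\lesssim r_A$ and $P_{A'}/r_{A'}\lesssim P_A/r_A$. Since $P_A^{1/2}r_A^{-1/4}=P_A^{1/4}(P_A/r_A)^{1/4}$, the weights decay geometrically. This proves part 2.

For part 3, (F1) and log-concavity give

$$
p_{ji}((1-h)z+hb)\gtrsim p_{ji}(z)\qquad(|b|\le c,\ 0\le h\le1).
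$$

Take $z=(x,y)$ with $x\in A$, and $h=c'r_A/m_A$ with $c'$ small. The first coordinate of $(1-h)z+hb$ then lies in $A^+$, the union of $A$ and its two neighbors. Integration over $b$ gives $h^2p_{ji}(z)\lesssim P_A$. Integration over $b=(b_1,0)$ gives

$$
h\,\bar p_A(y)\lesssim\int_{A^+}p_{ji}(x',(1-h)y)\,dx'.
$$

Integrating this in $y$ finishes the proof. ∎

### EC.2.2. Proof of Theorem 1

*Step 1: a short displacement with the correct mean.* By (F1), $\mathbb E|a+v^\top X|\gtrsim|v|$ for all $a\in\mathbb R$ and $v\in\mathbb R^d$. Apply the Hahn–Banach theorem in $L_1(\mu)$ to the functional $a+v^\top X\mapsto v_j$. It gives a function $Z$ and a constant $\beta\asymp1$ with

$$
|Z|\le1,\qquad\mathbb EZ=0,\qquad\mathbb E[ZX]=\beta e_j .
$$

Let $G$ be the optimal map from $\mu$ to $(1+Z)\mu$, and put $V=G(X)-X$. Then $\mathbb EV=\beta e_j$, and $\mathbb E|V|^2\lesssim\log d$ by (F2).

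*Step 2: quantization.* Let $\delta=c_1\epsilon$ for a small constant $c_1$. Round every coordinate of $(V,X_j)$ toward zero to a multiple of $\delta$. Write $\theta=(v,a)$ for a possible outcome and $\pi_\theta$ for its probability.

The weights $(3d)^{-\|k\|_1}$, $k\in\mathbb Z^{d+1}$, have a bounded sum, and $\|k\|_1\le|k|^2$ for integer vectors. Nonnegativity of relative entropy therefore gives

$$
\sum_\theta\pi_\theta\log(2/\pi_\theta)\lesssim1+\delta^{-2}\log d\cdot\mathbb E(|V|^2+X_j^2)\lesssim\delta^{-2}\log^2d .\tag{4}
$$

Choose a finite set $\Theta$ of outcomes of positive probability such that

$$
\Big\|\sum_{\theta\in\Theta}\pi_\theta v-\beta e_j\Big\|_\infty\le2\delta .
$$

*Step 3: applying one displacement to almost all of $\mu$.* Fix $\theta\in\Theta$ and let $h=h_\theta=t\pi_\theta/\beta$. We may assume that $t$ is small, so $h\le1/2$. Let $U$ have the law of $X$ conditioned on the outcome $\theta$. Let $G_\theta$ be the optimal map from this law to $\mu$, and set

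$$
W=(1-h)G_\theta(U)+hU,\qquad W'=(1-h)G_\theta(U)+hG(U).
$$

Both $U$ and $G(U)$ have density at most $(2/\pi_\theta)p$. The maps $G_\theta$, $G$ and the identity are all convex gradients. By (3), both marginals of

$$
\gamma_\theta=(\pi_\theta/2)^h\operatorname{Law}(W,W')
$$

are at most $\mu$. This measure has mass at least $1-h\log(2/\pi_\theta)$, and it is carried by $\{\|x'-x-hv\|_\infty\le h\delta\}$.

*Step 4: composition.* Write $\gamma_\theta(dx,dx')=\mu(dx)Q_\theta(x,dx')$. The kernel $Q_\theta$ is sub-Markov and preserves the property of being at most $\mu$. Apply the kernels $Q_\theta$, $\theta\in\Theta$, one after another.

Along any surviving path, the displacement stays within $t\delta/\beta$ of a deterministic partial sum of the vectors $h_\theta v$, in the $\ell_\infty$ norm. The final displacement is within $3t\delta/\beta\le\epsilon t$ of $te_j$.

If we start from $\mu$, the lost mass is at most $\sum_\theta h_\theta\log(2/\pi_\theta)$. Coupling the leftover parts of the two marginals arbitrarily and using (4) proves part 1.

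*Step 5: localization.* Write $r=r_A$ and $\ell=\epsilon t$. Now start from $\mu$ restricted to $\{x_j\in J\}$. Before each step, the surviving measure is carried by $\{x_j\in J'\}$ for a deterministic interval $J'$ of length $3\ell$. This interval is within $O(t\sqrt\Lambda)$ of $J$, so $\mathbb P(X_j\in J')\asymp\mathbb P(X_j\in J)$.

The mass lost at this step is at most $\mathbb P(X_j\in J')-\gamma_\theta\{x_j\in J'\}$. To bound it, remove length $h\delta$ from both ends of $J'$ and call the result $J''$. Since $G_\theta(U)\sim\mu$ and $|U_j-a|\le\delta$,

$$
\mathbb P(W_j\in J')\ge\int_{J''}p_j\Big(\frac{x-ha}{1-h}\Big)dx
\ge\Big(1-\frac{Ch(\Lambda+|a|)}r-\frac{Ch\delta}\ell\Big)\mathbb P(X_j\in J').
$$

The last inequality uses Lemma 1(1). That lemma applies because $\sum_\theta\pi_\theta|a|\le\mathbb E|X_j|\lesssim1$, so $h(\Lambda+|a|)\lesssim t\Lambda$ is a small multiple of $r$.

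Summing over $\theta$ and using (4), the total loss is at most

$$
C\,\mathbb P(X_j\in J)\Big(\frac{t\Lambda^2}{\delta^2}+\frac{t\Lambda}r+\frac\delta\epsilon\Big).
$$

Choose $c_1$ small, and then choose the constant in the bound on $t$ small. The loss is then at most $\frac12\mathbb P(X_j\in J)$. Take $\gamma_J$ to be the joint measure of the initial and final positions of the surviving paths. ∎

### EC.2.3. Proof of Lemma 2

Write $r=r_A$ and $P=P_A$. The functions $p_{ji}(\cdot,y)$ and $p_j$ are unimodal, and $p_j\asymp P/r$ on $A$. Hence

$$
\operatorname{TV}_A(K_{ji}u)\lesssim\frac rP\int|u(y)|\,\bar p_A(y)\,dy .\tag{5}
$$

Let $A'$ be a cell of coordinate $i$, with length $r'$, nominal mass $P'$, and level $m'$. Put $L=\max(\Lambda,m')^2$. Applying Lemma 1(3) to each coordinate gives

$$
\bar p_A\lesssim L\min(P/r^2,\ P'/r'^2)\quad\text{on }A'.\tag{6}
$$

For $I\subseteq A'$, combining (5), (6), and the integral bound in Lemma 1(3) yields

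$$
\operatorname{TV}_A(K_{ji}1_I)\lesssim L\min\Big\{1,\ \frac{|I|}r,\ \frac{P_I}P\cdot\frac r{r'}\Big\}.
$$

If $r\le r'$, take the geometric mean of the first and third entries. Otherwise take that of the second and third. Since $|I|\le r'$, in both cases the result is at most $(P_I/P)^{1/2}(r/|I|)^{1/4}$. This proves part 1.

For part 2, the geometric mean in (6) gives $\bar p_A\lessapprox\sqrt{PP'}/(rr')$ on $A'$. Also, $\int_{A'}|g|\lesssim r'\|g\|/\sqrt{P'}$. Sum over the at most $2\Lambda$ cells and apply (5).

For part 3, $u$ has a primitive bounded by $\ell\|u\|_\infty$. Integration by parts and unimodality give

$$
\Big|\int u(x)p_{ji}(x,y)\,dx\Big|\le2\ell\|u\|_\infty\sup_xp_{ji}(x,y).
$$

The supremum has a bounded integral in $y$ by (F1). ∎

### EC.2.4. Proof of Lemma 3

We first record an expansion. Let $\Pi_k$ be conditional expectation, under the law of $X_j$, on the dyadic intervals of depth $k$. Let $\phi$ have bounded variation on a cell $A$. On $A$, the function $\Pi_{k+1}\phi-\Pi_k\phi$ is a combination $\sum_Ia_I1_I$ of indicators of depth $k+1$, and

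$$
\sum_I|a_I|w(I)\lesssim2^{-k/4}w(A)\operatorname{TV}_A(\phi),\qquad
\|(\phi-\Pi_k\phi)1_A\|\lesssim(2^{-k}P_A)^{1/2}\operatorname{TV}_A(\phi).\tag{7}
$$

Both bounds follow by summing the oscillations of $\phi$ over the intervals of depth $k$.

Now take a minimizing representation of $f$ on the core, and let $A$ be an end cell. For $I\subseteq A$ we have $w(A)|I|/r_A\le w(I)$. Also, $r_A^{-1/4}\lesssim T$ by (2). Therefore

$$
w(A)\operatorname{av}_A|f-a_0|\lesssim\|f\|_* .
$$

We pass from this average to a sup-norm bound by smoothness. Wang et al. (2025) make a similar componentwise passage for Sobolev functions on intervals of guaranteed length; here only the polynomial case is needed. Norms on polynomials of fixed degree are equivalent, and the continuation has length $\Lambda^2r_A$. So the supremum and the total variation of $f-a_0$ beyond $A$ are both $\lessapprox\|f\|_*/w(A)$.

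On each cell $A'$ beyond $A$, expand $f-a_0$ as its mean plus the differences in (7). This costs $\lessapprox w(A')\|f\|_*/w(A)$. Sum these costs using Lemma 1(2). The last assertion follows from $\|1_I\|\lesssim w(I)$. ∎

### EC.2.5. Proof of Theorem 2

Put $F=\sum_if_i$ and $N=\sum_i\|f_i\|_*$. By Lemma 3, we can write $f_i=h_i+g_i$, where $h_i=a_{i,0}+\sum_Ia_{i,I}1_I$, the function $g_i$ is supported on the core, and

$$
\sum_{i,I}|a_{i,I}|w(I)+T\sum_i\|g_i\|\lessapprox N .\tag{8}
$$

In particular, $H=\sum_ih_i$ satisfies $\|H\|\lessapprox\|F\|+N/T$.

Let $R$ be a power of two with $R\asymp M^{1/288}$. Set $\epsilon=R^{-16}$, $2^k=R^4$, and $\Pi=\Pi_k$. Note that $R^{36}M^{1/4}\asymp T$. Fix a coordinate $j$. We bound $\Pi f_j$ in Steps 1–3 and $f_j-\Pi f_j$ in Step 4.

*Step 1: one small shift.* Let $D$ be the union of a core cell $A$ and an adjacent core cell. Write $r=r_A$, $P=P_A$, and $w=w(A)$. Let $t=c\epsilon^2r/\Lambda^2$ and $\ell=\epsilon t$. We claim that

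$$
\frac1r\int_D|h_j(x+t)-h_j(x)|\,dx\lessapprox\frac{\|H\|}{\sqrt P}+\Big(\frac\ell r\Big)^{3/4}\frac Nw .\tag{9}
$$

Tile the line by intervals $J$ of length $\ell$. A shift by $t$ preserves the tiling. Let $\gamma$ be the sum of the measures $\gamma_J$ from Theorem 1(2), over the tiles that meet $D$. Both marginals of $\gamma$ are at most $3\mu$. They are carried by $\{x_j\in D^+\}$, where $D^+$ is $D$ together with its neighboring cells. Thus

$$
\int|H(x')-H(x)|\,d\gamma\lesssim\sqrt P\,\|H\|.\tag{10}
$$

Let $I$ be a dyadic interval of a coordinate $i\ne j$. If $1_I(x_i)\ne1_I(x_i')$, then one of $x_i,x_i'$ lies in $I$ within distance $\ell$ of an endpoint. That part of $I$ has length $\ell'\le\min(|I|,2\ell)$. Bound its joint probability with $D^+$ once through $p_i$ and once through Lemma 1(3). This gives

$$
\gamma\{1_I(x_i)\ne1_I(x_i')\}
\lessapprox\min\Big\{\frac{P_I\ell'}{|I|},\frac{P\ell'}r\Big\}
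\le\frac{\sqrt{PP_I}\,\ell'}{\sqrt{r|I|}}
\lesssim P\,\frac{w(I)}w\Big(\frac\ell r\Big)^{3/4}.\tag{11}
$$

By (8), (10), and (11), the quantity $P^{-1}\int|h_j(x_j')-h_j(x_j)|\,d\gamma$ obeys the bound in (9).

It remains to pass to Lebesgue measure. Put $\bar h_J=\operatorname{av}_Jh_j$, and let $3J$ be the concentric interval of length $3\ell$. For a dyadic interval $I\subseteq D^+$,

$$
\frac1r\sum_J\int_{3J}|1_I-\operatorname{av}_J1_I|\,dx\lesssim\frac{\min(|I|,\ell)}r\lesssim\frac{w(I)}w\Big(\frac\ell r\Big)^{3/4}.\tag{12}
$$

Under $\gamma_J$ we have $x_j\in J$ and $x_j'\in3(J+t)$. So (8) and (12) let us replace $h_j(x_j)$ by $\bar h_J$ and $h_j(x_j')$ by $\bar h_{J+t}$, at a cost within the bound in (9).

Each $\gamma_J$ has mass $\gtrsim P\ell/r$. Hence $(\ell/r)\sum_J|\bar h_{J+t}-\bar h_J|$, summed over the tiles that meet $D$, obeys the same bound. Another use of (12) proves (9).

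*Step 2: oscillation on adjacent cells.* Any shift within $D$ consists of $O(r/t)$ shifts by $t$ and one shorter shift. The shorter shift changes $1_I$ by at most $2\min(|I|,t)$ in $L_1(dx)$. Its contribution to the normalized integral is therefore $\lessapprox(t/r)^{3/4}N/w$.

Now $r/t\lessapprox\epsilon^{-2}$ and $\ell/r\le\epsilon^3$. Also, $w/\sqrt P\lesssim M^{1/4}$ by (2). Averaging over shifts gives

$$
w\cdot\frac1{|D|^2}\iint_{D\times D}|h_j(x)-h_j(x')|\,dx\,dx'
\lessapprox M^{1/4}\epsilon^{-2}\|H\|+\epsilon^{1/4}N=:\mathcal E .\tag{13}
$$

*Step 3: the coarse part.* Let $a$ be the average of $h_j$ on a cell of level one. Join that cell to any core cell $A$ through adjacent cells. There are at most $\Lambda+1$ of them, and each has weight $\gtrsim w(A)$ by Lemma 1. So (13) gives

$$
w(A)\operatorname{av}_A|h_j-a|\lessapprox\mathcal E .
$$

In addition, $w(A)\operatorname{av}_A|g_j|\lessapprox M^{1/4}N/T$. Represent $\Pi f_j-a$ by indicators of depth $k\le\bar k$. We obtain

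$$
\begin{aligned}
\|\Pi f_j\|_*&\lesssim2^{3k/4}\sum_{A\subseteq{\rm core}}w(A)\operatorname{av}_A|f_j-a|\\
&\lessapprox R^{35}M^{1/4}(\|F\|+N/T)+N/R
\lesssim(T\|F\|+N)/R .
\end{aligned}\tag{14}
$$

*Step 4: the fine part.* Let $F_j=\mathbb E[F\mid X_j]$ and $\phi=\sum_{i\ne j}K_{ji}f_i$, so that $f_j=F_j-\phi$. Lemma 2, (2), and (8) give $w(A)\operatorname{TV}_A(\phi)\lessapprox N$ on every core cell.

Expand $\phi-\Pi\phi$ by (7) down to depth $\bar k$, and put the remainder in the $L_2$ part of the penalty. This yields

$$
\|\phi-\Pi\phi\|_*\lessapprox(2^{-k/4}+T2^{-\bar k/2})N\lesssim N/R .
$$

Put $u_j=(F_j-\Pi F_j)1_{\rm core}$. Together with (14), we get

$$
\|f_j\|_*\le CT\|u_j\|+C\Lambda^C(T\|F\|+N)/R .\tag{15}
$$

*Step 5: summation over $S$.* Since $\Pi u_j=0$, Lemma 2(2) and (7) give, for $i\ne j$,

$$
|\mathbb Eu_iu_j|\le\|u_j\|\,\|(K_{ji}u_i-\Pi K_{ji}u_i)1_{\rm core}\|\lessapprox R^{-2}\|u_i\|\|u_j\| .
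$$

By (1), it follows that $\|\sum_{j\in S}u_j\|^2\le2\sum_{j\in S}\|u_j\|^2$. Each $u_j$ is an orthogonal projection of $F$, so $\sum_{j\in S}\|u_j\|^2=\mathbb E[F\sum_{j\in S}u_j]$. The Cauchy–Schwarz inequality now gives

$$
\sum_{j\in S}\|u_j\|\le\sqrt{2s}\,\|F\| .
$$

Sum (15) over $S$. Condition (1) ensures that $Cs\Lambda^C/R\le1/4$, which completes the proof. ∎

### EC.2.6. Proof of Proposition 1

Fix $j\in S$. On each piece other than the end cells, let $f_j^\circ$ be the Lebesgue $L_2$ projection of $f_j^*$ onto polynomials of degree at most $q$. Let $b_j$ be the error on these pieces, extended by zero.

A piece of level $m$ has length $O(m^2/M)$. On it, $b_j$ has integral zero and $|b_j|\lesssim(m^2/M)^\alpha$. Summing over levels gives $\|b_j\|^2\lesssim M^{-2\alpha}$. Lemma 2(3) gives $|\mathbb Eb_ib_j|\lessapprox M^{-2\alpha-1}$ for $i\ne j$. By (1), $\|\sum_jb_j\|^2\lesssim sM^{-2\alpha}$.

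Now consider an end cell $A$ and the half-line beyond it.

- If $P_A\le\rho$, use the zero polynomial. The squared error is $O(\rho)$.
- Otherwise $r_A\le1/M$, so $P_A\lesssim1/M$. Use a Taylor polynomial at a point of $A$. Its error is $\lessapprox M^{-\alpha}$ up to the end of the continuation. By Lemma 1(2), the region beyond the continuation has probability at most $2^{-c\Lambda^2}\le\rho$, and the error there is bounded.

Since $\rho\asymp M^{-2\alpha-1/8}$, the sum of all these end errors has squared norm $\lessapprox s^2M^{-2\alpha-1/8}$. This is negligible by (1).

Finally, $\|f_j^\circ\|_\infty\le\|f_j^*\|_\infty+C\Lambda^CM^{-\alpha}$. By (1), the sum over $S$ is at most $B+1\le2B$. ∎

### EC.2.7. Proof of Proposition 2

Fix $j$. Choose a basis of $\mathcal V_j$ that is orthonormal for $\|\cdot\|_{\rm core}$ and consists of $q+1$ polynomials for each piece. Let $\Phi(x)$ be the vector of basis functions.

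There are $O(M)$ pieces, and each has nominal mass $\gtrsim\rho/M=M^{-1/8}/n$. Hence $\sup|\Phi|^2\lessapprox nM^{1/8}$. An ordinary piece contributes $O(1)$ to $\mathbb E|\Phi|^2$. An end cell, together with the half-line beyond it, contributes $\lessapprox1$.

The matrix $\Gamma=n\mathbb P_n\Phi\Phi^\top$ is block diagonal. Apply Bernstein's inequality to its trace and to the trace of each block. Simultaneously for all $j$, with probability at least $1-\frac12n^{-2}$,

$$
\operatorname{tr}\Gamma\lesssim nM,\qquad\|\Gamma\|_{\rm op}\lessapprox nM^{1/8}.
$$

Let $\mathsf S$ be the orthogonal projection onto $\mathcal V_j$ for $\|\cdot\|_{\rm core}$. Condition on the covariates, and use (F4), the scalar sub-Gaussian tail bound, and a union bound. Outside a further event of probability $\frac12n^{-2}$,

$$
|\mathbb P_n\zeta\,\mathsf Sg|\lesssim\sqrt{\frac Mn}\,\|g\|_{\rm core},\qquad
|\mathbb P_n\zeta\,\mathsf S1_I|\lessapprox\frac{M^{1/16}\sqrt{P_I}}{\sqrt n},\qquad
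|\mathbb P_n\zeta|\lesssim\sqrt{\frac\Lambda n}.
$$

These bounds hold for all $j$, all $g$, and all intervals $I$ used in the penalty.

A minimizing representation of $f_j$ gives $f_j-a_{j,0}=\sum_Ia_I\mathsf S1_I+\mathsf Sg$. Since $\sqrt{P_I}\lesssim w(I)$ and $\sqrt M=M^{1/8}T$, condition (1) yields

$$
|\mathbb P_n\zeta(f_j-a_{j,0})|\lesssim M^{1/8}n^{-1/2}\|f_j\|_* .
$$

By Lemma 3, $|\sum_ja_{j,0}|\le\|F\|+C\Lambda^C\sum_j\|f_j\|_*$. Add the contribution of this constant and use (1) again. ∎

### EC.2.8. Proof of Theorem 3

We always have $\|\hat f-f^*\|_\infty\le3B\le3s$. If (1) fails, then $n\le(s\Lambda)^{C_1(2\alpha+1)}$, and the second term of the theorem covers this trivial bound. So assume (1). Failure of the partition event contributes $O(B^2/n^2)$, and we condition on a successful partition.

Take $f_j^\circ$ from Proposition 1. For a feasible tuple $(f_j)$, write

$$
F=\sum_j(f_j-f_j^\circ),\qquad N=\sum_j\|f_j-f_j^\circ\|_*,\qquad b=f^*-\sum_jf_j^\circ .
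$$

Let $N_S$ be the part of $N$ indexed by $S$. At the minimizer, comparison with $(f_j^\circ)$ gives

$$
\mathbb P_nF^2\le2\mathbb P_n\xi F+2\mathbb P_nbF+\lambda(2N_S-N).
$$

Use $2bF\le F^2/2+2b^2$ and Theorem 2. We obtain

$$
\tfrac14\|F\|^2\le\mathcal U+2\mathbb P_nb^2+C\lambda T\sqrt s\,\|F\|,\tag{16}
$$

where, with the supremum taken over all feasible tuples,

$$
\mathcal U=\sup\Big\{\tfrac12(\|F\|^2-\mathbb P_nF^2)+2\mathbb P_n\xi F-2\Omega\Big\},\qquad
\Omega=\tfrac14\lambda N+\tfrac18\|F\|^2 .
$$

Every such $F$ is bounded by $4B$. Let $\zeta$ denote independent random signs. Symmetrization and (F5) give

$$
\mathbb E\,\mathcal U\le\mathbb E\sup\{8B\,\mathbb P_n\zeta F-\Omega\}+\mathbb E\sup\{2\mathbb P_n\xi F-\Omega\}.
$$

For large $C_0$, each supremum is $O(B^2\Lambda/n)$ on the event of Proposition 2. Each is nonnegative and has second moment $O(B^4)$, so the complementary event contributes $O(B^2/n)$.

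Solving (16) for $\|F\|$ and using Proposition 1 gives

$$
\mathbb E\|\hat f-f^*\|^2\lesssim\frac{B^2\Lambda}n+sM^{-2\alpha}+s\lambda^2T^2\lesssim B^2s\,n^{-\frac{2\alpha}{2\alpha+1}} .\qquad∎
$$

### EC.2.9. Proof of Theorem 4

By (F1), all marginal densities are bounded above and below on a fixed interval $[-c,c]$. Divide it into $M$ equal intervals. On the $l$-th one, place a rescaled smooth bump $\chi_l$ with integral zero and height $\eta M^{-\alpha}$, where $\eta$ is a small constant. For $\omega\in\{0,1\}^{s\times M}$, put

$$
f_\omega(x)=\sum_{j=1}^s\sum_{l=1}^M\omega_{jl}\chi_l(x_j).
$$

For small $\eta$, condition (1) ensures that these functions satisfy Assumption 3 with $B=1$.

By the Varshamov–Gilbert bound, there are at least $2^{sM/8}$ vectors $\omega$ with pairwise Hamming distances at least $sM/8$. For two of them, the diagonal terms of $\|f_\omega-f_{\omega'}\|^2$ sum to a quantity of order $\eta^2sM^{-2\alpha}$. By Lemma 2(3), the cross terms total $O(\eta^2s^2M^{-2\alpha-1})$. Hence, by (1),

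$$
\|f_\omega-f_{\omega'}\|^2\asymp\eta^2sM^{-2\alpha}.
$$

The Kullback–Leibler divergence between the corresponding sample laws is $n\|f_\omega-f_{\omega'}\|^2\lesssim\eta^2sM$. For small $\eta$, this is a small fraction of the logarithm of the number of hypotheses. Fano's inequality (Tsybakov 2009, Chapter 2) then gives risk at least $csM^{-2\alpha}$. ∎
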